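\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\trs}{\mathop{\mathrm{tr}}}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf A Short Proof of Local Exponential Stability for Quadrotor UAVs Carrying a Rigid Body on Flexible Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the geometric controller of Goodarzi and Lee for several quadrotors that carry a rigid body on cables made of rigid links. A short, self-contained proof is given of their theorem that the hanging equilibrium is locally exponentially stable. It covers all positive attitude gains and all outer-loop gains that stabilize the linearized model, for heading commands that have bounded rate and stay away from the vertical. The Lyapunov function is a sum of three nonnegative terms, and no inequality among the gains has to be verified. It is also shown that, when equal sharing of the load is an equilibrium, stabilizing outer-loop gains exist exactly when the attachment points and the mass center of the payload are not collinear.
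\end{abstract}

\section{INTRODUCTION}

A load that is too heavy for one aerial vehicle can be hung from several, at the cost of coupling the vehicles through the load and the cables. The geometric quadrotor controller of Lee, Leok and McClamroch~\cite{LLM} has been extended to a point mass on a flexible cable~\cite{GLL}, and to a rigid body on massless rigid links~\cite{Lee}. Goodarzi and Lee~\cite{GL} treated a rigid body on any number of flexible cables, and they later added integral action and experiments~\cite{GLj}. The main theorem of~\cite{GL}, Proposition~3 there, asserts exponential stability of the full closed loop.

Its proof first constructs a strict Lyapunov function for each attitude loop, by adding a small indefinite cross term to the energy. It then bounds the coupling with the payload. Four families of $2\times2$ matrices are introduced along the way, and the argument ends with inequalities that link the gains, the cross terms and the size of the domain. Shorter arguments are known for related systems. Franchi et al.~\cite{FCBR} use a lemma on a stable linear system driven by an autonomous, exponentially stable one. That route takes exponential stability of the attitude loop as an input, and the attitude loop of~\cite{GL} is not autonomous, since its gyroscopic term depends on the state of the payload. Lopez~\cite{Lop} simplifies the analysis of a single vehicle by means of sliding variables, for a different control moment that is designed around such a variable.

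The main contribution of the present paper is a shorter proof of the theorem of~\cite{GL}, with the controller left unchanged. It rests on the observation that $s_i=k_Re_{R_i}+J_ie_{\Omega_i}$ satisfies $\dot s_i=-s_i+O(\|e_{\Omega_i}\|)$, whatever the gains are. The remainder need not be small, because $\|e_{\Omega_i}\|^2$ is what the attitude energy dissipates. A weighted sum of three nonnegative functions then proves the theorem, without a separate stability theorem for the attitude loop and without a cascade theorem.

A second contribution concerns controllability of the linearized model, which is assumed in~\cite{GL,GLj} in order to obtain the outer-loop gains. For an equilibrium with equal load sharing, we determine exactly when it holds. The stability proof does not depend on this result.

The tools are classical. Combined position and velocity errors such as $s_i$ are the sliding variables of~\cite{SL,Lop}, and $\|s_i\|^2$ contains the cross term used in~\cite{Kod,BM,LLM}. The skew-symmetry behind the energy identity appears in~\cite{PID,GL}. Weighted sums of functions whose derivatives have a triangular structure belong to Matrosov's method~\cite{TLPP,MM}. Our recursion along a cable resembles the one by which Kotaru, Wu and Sreenath~\cite{KWS} prove differential flatness for three or more quadrotors. The simplification comes from the way these tools are combined.

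Section II sets up the model. Sections III and IV describe the controller and state the results, and Section V gives two examples. All proofs are in the Appendix.

\section{PROBLEM FORMULATION}

We use the model of~\cite{GL}. The inertial frame is $e_1,e_2,e_3$, with gravity along $e_3$. The payload has mass $m_0$, inertia matrix $J_0$, position $x_0\in\Re^3$ and attitude $R_0\in\SO$. For $1\le i\le n$, quadrotor $i$ has mass $m_{i0}$, inertia matrix $J_i$ and attitude $R_i\in\SO$. Its cable is attached at the point $\rho_i$ of the payload frame, measured from the mass center, and has $n_i$ links. Link $j$, counted from the quadrotor, has length $l_{ij}$, direction $q_{ij}\in\Sph^2$, and a mass $m_{ij}$ at the end nearer the payload. Masses and lengths are positive, and inertia matrices are symmetric and positive definite.

The inputs of quadrotor $i$ are a body moment $M_i\in\Re^3$ and a thrust $f_i\in\Re$, which produces the force $u_i=-f_iR_ie_3$.

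We write $\hat ab=a\times b$, and $\vee$ for the inverse of the hat map. Matrix norms are operator norms, so that $\|\hat a\|=\|a\|$. A symbol without the index $i$ denotes the stacked vector, as in $u=(u_1,\dots,u_n)$.

\subsection{Lagrangian}

Angular velocities are defined by $\dot R_i=R_i\hat\Omega_i$ for $0\le i\le n$, and by $\dot q_{ij}=\omega_{ij}\times q_{ij}$ with $\omega_{ij}\cdot q_{ij}=0$. The mass $m_{ij}$ is located at
\begin{align}
x_{ij}=x_0+R_0\rho_i-\sum_{a=j+1}^{n_i}l_{ia}q_{ia},\quad 0\le j\le n_i,\label{eq:xij}
\end{align}
where $j=0$ is the quadrotor. The Lagrangian is $T-V+\frac12\sum_{i=1}^n\Omega_i\cdot J_i\Omega_i$, with
\begin{align*}
2T&=m_0\|\dot x_0\|^2+\Omega_0\cdot J_0\Omega_0+\sum_{i=1}^n\sum_{j=0}^{n_i}m_{ij}\|\dot x_{ij}\|^2,\\
V&=-ge_3\cdot\Big(m_0x_0+\sum_{i=1}^n\sum_{j=0}^{n_i}m_{ij}x_{ij}\Big).
\end{align*}

\subsection{Euler-Lagrange Equations}

Fix a desired position $x_{0_d}$. Near the configuration $x_0=x_{0_d}$, $R_0=I$, $q_{ij}=e_3$, the errors
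\begin{align*}
e_{x_0}=x_0-x_{0_d},\quad e_{R_0}=\tfrac12(R_0-R_0^T)^\vee,\quad e_{q_{ij}}=e_3\times q_{ij}
\end{align*}
form a smooth chart $\xb$, once the zero third entry of each $e_{q_{ij}}$ is dropped. Let $z=(\xb,\dot\xb)$. The velocities $\dot e_{x_0}$, $e_{\Omega_0}=\Omega_0$, $e_{\omega_{ij}}=\omega_{ij}$ correspond to $\dot\xb$ under a linear isomorphism that depends smoothly on $\xb$. Near zero, $\|z\|$ is therefore comparable to the norm of all these errors together.

\begin{prop}\label{prop:eom}
In this chart the equations of motion are
\begin{gather}
\dot z=F(z,u),\label{eq:F}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i,\quad 1\le i\le n,\label{eq:euler}
\end{gather}
for a smooth function $F$.
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{app:eom}.
\end{proof}

\section{CONTROL SYSTEM FOR THE SIMPLIFIED DYNAMIC MODEL}

\subsection{Control Problem Formulation}

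The goal is to stabilize $z=0$. As in~\cite{GL}, the nominal force of each quadrotor supports the vehicle, its cable, and an equal share of the payload:
\begin{align*}
u_i^*=-\Big(\frac{m_0}{n}+\sum_{j=0}^{n_i}m_{ij}\Big)ge_3.
\end{align*}
For these forces to hold the payload at rest, as is taken for granted in~\cite{GL}, the shares must exert no net moment on it. We record this as an assumption.

\smallskip\noindent\textbf{(A1)} $\frac1n\sum_{i=1}^n\rho_i=-he_3$ for some $h\in\Re$.

\subsection{Linear Control System}

The simplified model is \eqref{eq:F} with $u$ regarded as a free input. It is controlled by $u=A(z)$, where
\begin{align}
A_i=u_i^*-K_{x_i}\xb-K_{\dot x_i}\dot\xb.\label{eq:A}
\end{align}
Let $\Ab$ be the Jacobian matrix of $z\mapsto F(z,A(z))$ at $z=0$. The design requirement of~\cite{GL} is the following.

\smallskip\noindent\textbf{(A2)} The gains $K_{x_i},K_{\dot x_i}$ make $\Ab$ Hurwitz.\smallskip

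\begin{prop}\label{prop:lin}
Suppose that (A1) holds. Then (i) $F(0,u^*)=0$, and (ii) gains satisfying (A2) exist if and only if $\rho_1,\dots,\rho_n$ span a space of dimension at least two. In that case the linearization of \eqref{eq:F} at $(0,u^*)$ is controllable.
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{app:lin}.
\end{proof}

\section{CONTROL SYSTEM FOR THE FULL DYNAMIC MODEL}

In the full model, quadrotor $i$ has to turn in order to produce the force $A_i$. Given a heading command $b_{1_i}(t)\in\Sph^2$, its commanded attitude is
\begin{gather*}
R_{c_i}=[\,b_{2_i}\times b_{3_i},\;b_{2_i},\;b_{3_i}\,],\\
b_{3_i}=-\frac{A_i}{\|A_i\|},\qquad b_{2_i}=\frac{b_{3_i}\times b_{1_i}}{\|b_{3_i}\times b_{1_i}\|}.
\end{gather*}
Let $\Omega_{c_i}=(R_{c_i}^T\dot R_{c_i})^\vee$, $Q_i=R_{c_i}^TR_i$ and $w_i=Q_i^T\Omega_{c_i}$. The attitude errors are
\begin{gather*}
e_{R_i}=\tfrac12(Q_i-Q_i^T)^\vee,\qquad e_{\Omega_i}=\Omega_i-w_i,\\
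\Psi_i=\tfrac12\trs[I-Q_i].
\end{gather*}
In this notation the controller of~\cite{GL} reads
\begin{align}
f_i&=-A_i\cdot R_ie_3,\label{eq:f}\\
M_i&=-k_Re_{R_i}-k_\Omega e_{\Omega_i}+w_i\times J_iw_i+J_iQ_i^T\dot\Omega_{c_i}.\label{eq:M}
\end{align}

The proof in~\cite{GL} presupposes that $R_{c_i}$ is well defined and that $d_i=(2J_i-\trs[J_i]I)w_i$ is bounded. We derive both facts from a condition on the command alone.

\smallskip\noindent\textbf{(A3)} Each $b_{1_i}$ is smooth, $\sup_{t\ge0}\|\dot b_{1_i}(t)\|<\infty$, and $\inf_{t\ge0}\|e_3\times b_{1_i}(t)\|>0$.\smallskip

\begin{prop}\label{prop:main}
Suppose that (A1)--(A3) hold, and let $k_R,k_\Omega>0$ be arbitrary. Then the zero equilibrium of the tracking error $\zeta=(z,e_R,e_\Omega)$ is exponentially stable for the system \eqref{eq:F}, \eqref{eq:euler} with the inputs \eqref{eq:f}, \eqref{eq:M}. That is, there are $\delta,\gamma,\sigma>0$ such that, for every $t_0\ge0$, each solution with $\|\zeta(t_0)\|<\delta$ and all $\Psi_i(t_0)<1$ exists for all $t\ge t_0$, keeps $\Psi_i<1$, and satisfies
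\begin{align}
\|\zeta(t)\|\le\gamma e^{-\sigma(t-t_0)}\|\zeta(t_0)\|.\label{eq:ES}
\end{align}
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{app:main}.
\end{proof}

This is Proposition~3 of~\cite{GL} with its hypotheses written out. The result there is also local, since its proof requires $\|z\|$ to be small and $\Psi_i<1$. The latter condition excludes the half-turns, at which $e_{R_i}$ vanishes as well. Our proof applies equally if (A3) is replaced by the two presuppositions of~\cite{GL}, as explained at the end of the Appendix.

\section{EXAMPLES}

\subsection{A Box Carried by Four Quadrotors}

The first simulation of~\cite{GL} uses the four attachment points $[\pm0.3,\,\pm0.4,\,-0.1]^T$. They satisfy (A1) with $h=0.1$, and they span $\Re^3$. Gains satisfying (A2) therefore exist for all masses, lengths and numbers of links, and Proposition~\ref{prop:main} applies to them with any constant horizontal heading. The same is true if only two diagonally opposite cables are kept.

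\subsection{A Heading Command with Unbounded Rate}

The rate bound in (A3) cannot simply be omitted. Let $J_i=I$, and let $b_{1_i}$ turn in the horizontal plane at a constant rate $\nu>0$. Linearize the attitude equation \eqref{eq:eW} below at zero error, and regard the first two entries of $e_{R_i}$ as a complex number $\phi$. Then
\begin{align*}
\ddot\phi+(k_\Omega+\sqrt{-1}\,\nu)\dot\phi+k_R\phi=0.
\end{align*}
The characteristic roots have product $k_R$, and their sum has modulus at least $\nu$. One root thus has modulus at most $2k_R/\nu$, and over a time $\nu$ its mode keeps at least the fraction $e^{-2k_R}$ of its size. An estimate \eqref{eq:ES} would pass to the linearized equations by differentiation with respect to the initial error. So \eqref{eq:ES} fails for a smooth command that, for each $\nu=1,2,\dots$, turns at rate $\nu$ on an interval of length $\nu$.

\appendix

\subsection{Proof for Proposition~\ref{prop:eom}}\label{app:eom}

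The attitude of quadrotor $i$ enters the Lagrangian only through $\frac12\Omega_i\cdot J_i\Omega_i$, so it obeys Euler's equation \eqref{eq:euler}. The remaining Lagrange-d'Alembert equations are
\begin{align}
\frac{d}{dt}\frac{\partial T}{\partial\dot\xb}-\frac{\partial T}{\partial\xb}+\frac{\partial V}{\partial\xb}=\sum_{i=1}^n\Big(\frac{\partial x_{i0}}{\partial\xb}\Big)^Tu_i.\label{eq:EL}
\end{align}
If $T=0$, then $\dot x_0$, $\Omega_0$ and all $l_{ij}\dot q_{ij}=\dot x_{ij}-\dot x_{i,j-1}$ vanish. Hence $T$ is a positive definite quadratic form in $\dot\xb$ with smooth coefficients, and \eqref{eq:EL} determines $\ddot\xb$ as a smooth function of $(z,u)$.

\subsection{Proof for Proposition~\ref{prop:lin}}\label{app:lin}

\subsubsection{Equilibrium}
In \eqref{eq:EL} we may replace $u$ by $u-u^*$ if we replace $V$ by $U=V-\sum_iu_i^*\cdot x_{i0}$. By \eqref{eq:xij} and (A1),
\begin{align}
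U=-m_0gh\,e_3\cdot R_0e_3-\sum_{i=1}^n\sum_{j=1}^{n_i}\tau_{ij}l_{ij}\,e_3\cdot q_{ij},\label{eq:U}
\end{align}
where $\tau_{ij}=(m_0/n+\sum_{a=j}^{n_i}m_{ia})g>0$ is the static tension of a link. Each dot product in \eqref{eq:U} is maximal at $\xb=0$. So $\xb=0$ is a critical point of $U$, which proves (i).

\subsubsection{Linearized Equations}
Denote first-order variations by $\delta$, and let $\delta R_0=\hat\eta$ and $k_{ij}=\tau_{ij}/l_{ij}$. For a unit vector $q$ we have $e_3\cdot q=1-\frac12\|q-e_3\|^2$. Hence \eqref{eq:EL} linearizes to $\Mb\ddot\xb+\Gb\xb=\Bb\,\delta u$, where $\Bb^T\xb=(\delta x_{10},\dots,\delta x_{n0})$, and the symmetric matrices $\Mb>0$ and $\Gb$ are given by
\begin{align*}
\xb^T\Mb\xb&=m_0\|\delta x_0\|^2+\eta\cdot J_0\eta+\sum_i\sum_{j\ge0}m_{ij}\|\delta x_{ij}\|^2,\\
\xb^T\Gb\xb&=m_0gh\|\eta\times e_3\|^2\\
&\quad+\sum_i\sum_{j\ge1}k_{ij}\|\delta x_{ij}-\delta x_{i,j-1}\|^2.
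\end{align*}

We use two standard facts~\cite{Son}. A linear system is controllable if and only if no left eigenvector of its state matrix annihilates its input matrix. A controllable system can be made Hurwitz by linear state feedback. In our case a left eigenvector with eigenvalue $\lambda$ has the form $(\lambda\vb^T\Mb,\vb^T\Mb)$ with $\Gb\vb=-\lambda^2\Mb\vb$, and $\mu=-\lambda^2$ is real by symmetry. Taking real and imaginary parts, controllability means that
\begin{align}
\Gb\vb=\mu\Mb\vb,\qquad\Bb^T\vb=0\label{eq:PBH}
\end{align}
has no real solution $(\mu,\vb)$ with $\vb\ne0$.

\subsubsection{Sufficiency}
Let $\vb$ solve \eqref{eq:PBH}, and let $\delta x_0,\eta,\delta x_{ij}$ be its variations. Then $\delta x_{i0}=0$. Since $e_3\cdot\delta q_{ij}=0$, every $\delta x_{ij}$ is horizontal. For $0\le j<n_i$, multiply the first equation of \eqref{eq:PBH} by $\pb^T$, where the variation $\pb$ moves the mass $m_{ij}$ horizontally and fixes the other masses and the payload. This gives
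\begin{multline*}
k_{ij}(\delta x_{ij}-\delta x_{i,j-1})-k_{i,j+1}(\delta x_{i,j+1}-\delta x_{ij})\\
=\mu m_{ij}\delta x_{ij},
\end{multline*}
where the first term is absent for $j=0$. By induction on $j$, all $\delta x_{ij}$ vanish. For $j=n_i$ this says that $\delta x_0+\eta\times\rho_i=0$, and averaging over $i$ yields $\delta x_0=h\,\eta\times e_3$.

Taking for $\pb$ a translation of the whole system gives $\mu m_0\delta x_0=0$. If $\mu=0$, we have $m_0gh\|\eta\times e_3\|^2=\vb^T\Gb\vb=0$. In either case $\delta x_0=0$, so $\eta\times\rho_i=0$ for all $i$. If two of the $\rho_i$ are linearly independent, then $\eta=0$ and $\vb=0$. The linearization is then controllable, and (A2) can be met.

\subsubsection{Necessity}
Otherwise there is $\eta\ne0$ with $\eta\times\rho_i=0$ for all $i$, and averaging gives $h\,\eta\times e_3=0$. The variation $\vb$ with this $\eta$ and with $\delta x_0=\delta q_{ij}=0$ satisfies $\Gb\vb=0$ and $\Bb^T\vb=0$. The linearized equations then conserve $\vb^T\Mb\dot\xb$ under every feedback, so $\Ab$ is never Hurwitz.

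\subsection{Proof for Proposition~\ref{prop:main}}\label{app:main}

Define
\begin{align*}
s_i=k_Re_{R_i}+J_ie_{\Omega_i},\qquad y=(z,s,e_\Omega).
\end{align*}
The map $\zeta\mapsto y$ is a fixed linear isomorphism, so it suffices to prove \eqref{eq:ES} for $y$.

\subsubsection{Domain}
If $Q_i$ is a rotation by the angle $\theta\in[0,\pi]$, then $\Psi_i=1-\cos\theta$ and $\|e_{R_i}\|=\sin\theta$. Thus
\begin{align}
\tfrac12\|Q_i-I\|^2=\Psi_i\le\|e_{R_i}\|^2\quad\text{when }\Psi_i<1.\label{eq:Psi}
\end{align}
We work in the domain $D$ where $\|y\|\le r$ and all $\Psi_i<1$. Take $r$ so small that the ball $\|z\|\le r$ lies in the chart, that $\|A_i\|$ and $\|b_{3_i}\times b_{1_i}\|$ are bounded away from zero on it, and that $\Psi_i\le\frac12$ in $D$. This is possible by (A3) and \eqref{eq:Psi}.

The force $u_i=(A_i\cdot R_ie_3)R_ie_3$ depends only on $z$ and $R_i$. Hence $\dot z$, and by (A3) also $\Omega_{c_i}$, is a bounded smooth function of $(t,z,R_1,\dots,R_n)$ for $\|z\|\le r$. In particular $\dot\Omega_{c_i}$ involves no moment, so the closed loop is a smooth differential equation, and $w_i$ and $\Omega_i$ are bounded in $D$. The constants in $O(\cdot)$ below are uniform in $D$ and in $t$, and they remain valid when $r$ is decreased.

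\subsubsection{Attitude Error Dynamics}
The kinematics give $\dot Q_i=Q_i\hat e_{\Omega_i}$. Using $\trs[\hat a\hat b]=-2a\cdot b$, we obtain
\begin{gather*}
\dot\Psi_i=e_{R_i}\cdot e_{\Omega_i},\qquad\|\dot e_{R_i}\|\le\|\dot Q_i\|=\|e_{\Omega_i}\|,\\
\dot w_i=\hat w_ie_{\Omega_i}+Q_i^T\dot\Omega_{c_i}.
\end{gather*}
Since $\Omega_i\times J_i\Omega_i-w_i\times J_iw_i=e_{\Omega_i}\times J_i\Omega_i+w_i\times J_ie_{\Omega_i}$, equations \eqref{eq:euler} and \eqref{eq:M} become
\begin{align}
J_i\dot e_{\Omega_i}=-k_Re_{R_i}-k_\Omega e_{\Omega_i}+S_ie_{\Omega_i},\label{eq:eW}
\end{align}
where $S_i=(J_i\Omega_i)^\wedge-\hat w_iJ_i-J_i\hat w_i$. As $S_i$ is skew-symmetric, the energy
\begin{align*}
E=\frac1{k_\Omega}\sum_{i=1}^n\Big(\frac12e_{\Omega_i}\cdot J_ie_{\Omega_i}+k_R\Psi_i\Big)
\end{align*}
satisfies $\dot E=-\|e_\Omega\|^2$. As $S_i$ is bounded,
\begin{align}
\dot s_i+s_i=k_R\dot e_{R_i}+(J_i+S_i-k_\Omega I)e_{\Omega_i}=O(\|e_{\Omega_i}\|).\label{eq:s}
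\end{align}

\subsubsection{Error Dynamics of the Payload and Links}
The force $u_i$ is the point of the line $\Re R_ie_3$ nearest to $A_i=-\|A_i\|R_{c_i}e_3$. Comparing it with the point $-\|A_i\|R_ie_3$ and using \eqref{eq:Psi}, we get
\begin{align*}
\|u_i-A_i\|\le\|A_i\|\,\|Q_i-I\|=O(\|s\|+\|e_\Omega\|).
\end{align*}
By Proposition~\ref{prop:lin}(i) and Taylor's theorem, $F(z,A(z))=\Ab z+O(\|z\|^2)$. Since $F$ is Lipschitz on compact sets,
\begin{align}
\dot z=\Ab z+O(\|z\|^2+\|s\|+\|e_\Omega\|).\label{eq:z}
\end{align}

\subsubsection{Lyapunov Function for the Complete System}
By (A2), the matrix $P=3\int_0^\infty e^{\Ab^Tt}e^{\Ab t}\,dt$ is positive definite and satisfies $\Ab^TP+P\Ab=-3I$. By \eqref{eq:z} and \eqref{eq:s} there is $c_0>0$ such that
\begin{align*}
\tfrac{d}{dt}\,z^TPz&\le-3\|z\|^2+c_0\|z\|(\|z\|^2+\|s\|+\|e_\Omega\|),\\
\tfrac{d}{dt}\|s\|^2&\le-2\|s\|^2+c_0\|s\|\|e_\Omega\|.
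\end{align*}
Decrease $r$ so that $c_0r\le1$, and put $c=c_0^2/2$. From $c_0\alpha\beta\le\frac12\alpha^2+c\beta^2$ and the energy identity,
\begin{align*}
\tfrac{d}{dt}\,z^TPz&\le-\|z\|^2+c\|s\|^2+c\|e_\Omega\|^2,\\
\tfrac{d}{dt}\|s\|^2&\le-\|s\|^2+c\|e_\Omega\|^2,\\
\tfrac{d}{dt}E&=-\|e_\Omega\|^2.
\end{align*}
Adding these with the weights $1$, $1+c$ and $(1+c)^2$ shows that
\begin{align*}
\mathcal V=z^TPz+(1+c)\|s\|^2+(1+c)^2E
\end{align*}
satisfies $\dot{\mathcal V}\le-\|y\|^2$ in $D$.

Because $0\le\Psi_i\le\|e_{R_i}\|^2$, there are constants $0<a\le b$ with $a\|y\|^2\le\mathcal V\le b\|y\|^2$ in $D$. So $\dot{\mathcal V}\le-\mathcal V/b$, and as long as a solution remains in $D$,
\begin{align*}
\|y(t)\|^2\le\frac ba\,e^{-(t-t_0)/b}\,\|y(t_0)\|^2.
\end{align*}
If it starts in $D$ with $\|y(t_0)\|<r\sqrt{a/b}$, it cannot reach $\|y\|=r$. Nor can it reach $\Psi_i=1$, since $\Psi_i\le\frac12$ in $D$. It therefore stays in $D$, where the state lies in a compact set, and it exists for all $t\ge t_0$. This proves Proposition~\ref{prop:main}.

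\smallskip
\emph{Remark.} Assumption (A3) served only to make $R_{c_i}$ well defined and smooth for $\|z\|\le r$, and to bound $S_i$ in $D$. The identity $\hat wJ+J\hat w=((\trs[J]I-J)w)^\wedge$ for symmetric $J$ gives $S_i=(J_ie_{\Omega_i}+d_i)^\wedge$. The same proof thus works if, as in~\cite{GL}, one assumes directly that $R_{c_i}$ is well defined and $d_i$ is bounded there. For the continuation of solutions it is enough that $\Omega_{c_i}$ is bounded on finite time intervals, which follows from continuity.

\end{document}
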